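# Interactive Scalar Quantization under a Hard Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller must identify, without error, a user holding the largest of $N$ independent utilities with $L$ levels each. Interactive scalar quantization does this at low rate and small expected delay. We ask what it costs to finish within $r$ rounds on every input. For uniform utilities, $L\ge N\ge2$ and $r\ge2$, the minimum uplink rate over all protocols is $\Theta(\min\{N,m\}(m+\ln N))$, where $m$ is the $(r-1)$-fold logarithm of $N\ln L$, truncated below at one. We obtain exact constants in two regimes. For fixed $N$ and utilities that discretize continuous positive densities, we find the rate up to an additive $o(1)$ as the $r$-fold logarithm of $L$ grows, and scalar quantizers attain it. For uniform utilities with $N\to\infty$ and $N\le L\le\exp(N^{o(1)})$, two rounds cost $(\frac12+o(1))\ln^2N$ nats, and requiring the users to share a quantizer doubles this cost. For every fixed $r\ge3$, a shared quantizer is optimal to first order in this regime.

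## I. Introduction

A base station that gives a channel to the user best able to exploit it must first learn who that user is. Boyle, Ren, Walsh, and Weber [1] proposed doing so by interactive scalar quantization. The users report quantized utilities to a controller (the CEO), those in the highest occupied bin stay active, and the CEO refines that bin in the next round. Their dynamic program trades uplink rate against the *expected* number of rounds.

Policies of low rate can run for a long time on unlucky inputs. With $L$ levels, binary search may take $\log_2L$ rounds and max search may take $L-1$. A scheduler with a fixed frame cannot wait. We therefore ask for the least rate $R_r$ at which the CEO always knows a maximizer after $r$ rounds, and whether scalar quantization attains it.

Rates are in nats. Write $\operatorname{Log}u=\max\{1,\ln u\}$, and let $\operatorname{Log}^{(k)}$ be its $k$-fold iterate. For uniform utilities, all $L\ge N\ge2$ and all $r\ge2$, we prove that

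$$R_r=\Theta\big(\min\{N,m\}(m+\ln N)\big),\qquad m=\operatorname{Log}^{(r-1)}(N\ln L),\tag{1}$$

with absolute constants.

Now fix $N$, and let the utilities discretize independent variables with continuous positive densities $f_1,\dots,f_N$ on $[0,1]$. Let $g_j$ be the density of the value that user $j$ has to beat, that is, the maximum of the others. For $r\ge2$ and $\operatorname{Log}^{(r)}L\to\infty$,

$$R_r=N\operatorname{Log}^{(r)}L+N-\sum_{j=1}^N D(f_j\|g_j)+o(1).\tag{2}$$

This is attained when each user begins by quantizing at the quantiles of $g_j$. Vector quantization and randomization therefore save only $o(1)$ nats in total.

Finally, for uniform utilities with $N\to\infty$, $L\ge N$ and $\ln\ln L=o(\ln N)$,

$$R_2\sim\tfrac12\ln^2N,\qquad R_r\sim\ln N\cdot\operatorname{Log}^{(r-1)}N\quad\text{for fixed }r\ge3.\tag{3}$$

Small experiments in [1] suggested that giving different users different quantizers saves rate. In the regime of (3), the asymptotic gain is a factor of exactly two for $r=2$, and it disappears for $r\ge3$.

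Two rare events drive these costs: the leaders may be nearly tied, or nobody may have a high value. The deadline forces the CEO to insure against both in the first round.

Section II discusses earlier work, and Section III sets out the model. Section IV constructs the quantizers (cf. Propositions 1–3). Section V bounds the cost of the two rare events for arbitrary protocols (cf. Propositions 4–6). Section VI combines the bounds into (1)–(3) (cf. Theorems 1–3), and Section VII lists what remains open.

## II. Related Work

### A. Non-interactive communication

Ren et al. [2] showed that lossless one-round computation of the arg max saves at most two bits over sending every utility. For uniform utilities this gives $R_1=N\ln L-O(1)$, so we study $r\ge2$. Misra et al. [3] optimized quantizer point densities for estimating functions such as the maximum under squared error. Proposition 3 uses the same high-resolution viewpoint, with the rate of the second round in place of distortion.

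### B. Interactive communication: source coding

The interactive schemes of [1], [2] give upper bounds on the rate. Ma and Ishwar [4] characterized the infinite-message sum rate of collocated networks by a functional that can be evaluated iteratively. Ren, Torabi, and Walsh [5] compared scalar quantization with such limits numerically on small arg max instances. Wang et al. [6] gave low-entropy sequential descriptions of the maximum. Vaishampayan [7] gave a four-bit converse for comparing two uniform reals by deterministic protocols with unlimited rounds. These works do not determine how the rate grows with $N$ and $L$ under a deadline.

### C. Interactive communication: bounded rounds

The closest result is that of Brody et al. [8]. For two-party equality on $L$ values, with $r$ alternating messages and zero or very small error, they show that expected communication and information cost both have order $\operatorname{Log}^{(r)}L$. Their zero-error communication bounds match up to an additive constant, and their information bounds match up to a constant factor. We do not claim novelty for the order of growth in (1) when $N=2$. Our contributions are the joint dependence on $N$ and $L$, the information cost to within $o(1)$ in (2), and the many-user laws (3).

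Tower-shaped parameter schedules appear in [8]–[10], and we borrow that device. The product structure of posteriors and the reduction from many instances to one are standard in information complexity [11]. The observation that singling out one of $N$ users costs about $\ln N$ underlies the multiparty AND bound of Braverman and Oshman [12], and also Proposition 6 below.

## III. Problem Model

User $i$ holds $X_i\in\{1,\dots,L\}$ with PMF $p_i$, independently of the other users, and $N\ge2$. In each of $r$ rounds the users simultaneously send messages from finite alphabets. The message of user $i$ in round $t$ is drawn from a distribution depending on $X_i$ and on the earlier messages $\Pi^{t-1}$. As in [1], the CEO broadcasts what it hears at no cost. From $\Pi=\Pi^r$ it must name a maximizer with probability one.

The *rate* of a protocol is $R=I(X_1,\dots,X_N;\Pi)$, and $R_r$ is its infimum over $r$-round protocols. Public randomness does not help, since its best outcome can be fixed.

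A protocol is *scalar* if its messages are deterministic interval quantizations. Its rate is then $H(\Pi)$, the expected sum of the message entropies given the past. This is the rate used in [1]. A *homogeneous policy* is a scalar protocol of the kind studied there. The active users apply a common quantizer, those in the highest occupied bin stay active, and interaction stops when one user or one value remains. We place no order restriction on the bin sizes.

The rate $R_r$ also bounds block codes.

**Lemma 1.** Suppose that $r$-round protocols process $n$ independent instances jointly, with transcript entropy at most $n\rho$ and average error probability per instance tending to zero. Then $\rho\ge R_r$.

*Proof.* Select one instance and let each user sample its other $n-1$ values privately. By independence of the instances, the $n$ resulting protocols have average rate at most $\rho$. Hence, for each $\lambda>0$, the infimum of rate plus $\lambda$ times error over single-instance protocols is at most $\rho$.

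Alphabets of size $L$ suffice for this infimum. Indeed, at a given prefix, a user's message expresses its current posterior as a mixture of new posteriors. With the new posteriors and their continuations fixed, the objective is linear in the mixture weights, which obey $L$ linear constraints. Some optimal choice therefore has at most $L$ nonzero weights.

Protocols with these alphabets form a compact set on which rate and error are continuous. Letting $\lambda\to\infty$ gives a zero-error protocol of rate at most $\rho$. ∎

By induction on $t$, the pairs consisting of a user's value and its next message are independent given $\Pi^t$. Put

$$\Lambda_i^t(x)=\frac{P(X_i=x\mid\Pi^t)}{p_i(x)},\qquad \Delta_i^t(x)=\ln\frac{\Lambda_i^t(x)}{\Lambda_i^{t-1}(x)}.$$

Since the prior and the posterior are both products,

$$R=\sum_iE\,D(P_{X_i|\Pi}\|p_i)=\sum_{i,x}p_i(x)D(P_{\Pi|X_i=x}\|P_\Pi)=\sum_{i,t}R_i^t,\tag{4}$$

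where $R_i^t=\sum_xp_i(x)E[\Delta_i^t(x)\mid X_i=x]$. We have $E[e^{-\Delta_i^t(x)}\mid X_i=x]\le1$, and $\Delta+e^{-\Delta}-1\ge(\Delta-1)^+$ for every real $\Delta$. Thus

$$E[\Delta_i^t(x)\mid X_i=x]\ge E[(\Delta_i^t(x)-1)^+\mid X_i=x].\tag{5}$$

The function $\operatorname{Log}$ is nondecreasing and 1-Lipschitz. For $k\ge1$ and $u,v,C\ge1$, induction gives

$$\operatorname{Log}^{(k)}(uv)\le\operatorname{Log}^{(k)}u+\operatorname{Log}^{(k)}v,\qquad \max\{\operatorname{Log}^{(k)}(Cu),\operatorname{Log}^{(k)}(u^C)\}\le C\operatorname{Log}^{(k)}u.\tag{6}$$

**Lemma 2.** Let $K\ge2$, and let $u_s,\dots,u_{s+n}\ge0$ satisfy $u_{t+1}\le Ke^{u_t}$. Then $\operatorname{Log}^{(n)}(u_{s+n}+2\ln K)\le u_s+2\ln K$.

*Proof.* Put $v_t=u_t+2\ln K\ge1$. Since $K+2\ln K\le K^2$, we have $v_{t+1}\le e^{v_t}$, so $\operatorname{Log}v_{t+1}\le v_t$. ∎

## IV. Quantization Policies with a Deadline

### A. Homogeneous quantizers

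In this subsection and the next, the utilities are uniform and $L\ge N$. For $s,k\ge1$, define a quantizer $Q(s,k)$ as follows. The top $n=\min\{L,\lceil Ls/N\rceil\}$ values are cut into *fine bins* of $d=\lceil L/(Nk)\rceil$ values, with the lowest possibly shorter. The remaining values form the *bottom bin*. Put $\theta=n/L$. When $d=1$, this is the extended max search quantizer of [1].

**Lemma 3.** The quantizer $Q=Q(s,k)$ has the following properties.

(a) $NH(Q(X_1))\le\min\{N,s+1\}\ln(2eNk)$.

(b) $(1-\theta)^{N-1}\le e^{1-s}$.

(c) Count the users in the highest occupied bin if it is a fine bin with at least two values and at least two users, and count zero otherwise. The expected count is at most $6/k$.

*Proof.* We have $\min\{N,s\}\le N\theta\le\min\{N,s+1\}$, which gives (b). There are at most $\theta Nk+1\le2\theta Nk$ fine bins. The binary entropy satisfies $h(\theta)\le\theta\ln(e/\theta)$, so $H(Q(X_1))\le\theta\ln(2eNk)$. This gives (a).

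For (c) we may assume $d\ge2$, so that $\delta=d/L\le2/(Nk)$. Write $X_i=\lceil LU\rceil$ with $U$ uniform on $(0,1]$. The top of its bin is at most $L(U+\delta)$. A union bound over a second user bounds the expected count by

$$N(N-1)\delta\,E\min\{1,U+\delta\}^{N-2}\le N\delta(1+N\delta)\le6/k.\qquad∎$$

**Proposition 1.** For $r\ge2$, some homogeneous policy finishes within $r$ rounds at rate $O(\min\{N,m\}(m+\ln N))$, with $m$ as in (1). If $N\to\infty$ and $\ln\ln L=o(\ln N)$, homogeneous policies achieve $(1+o(1))\ln^2N$ for $r=2$, and $(\operatorname{Log}^{(r-1)}N+O(1))\ln N$ for $r\ge3$.

*Proof.* Choose $1\le s_1\le\dots\le s_{r-1}$ and $k_t\ge1$. Let $Q_t=Q(s_t,k_t)$ for $t<r$, and let $Q_r$ be the identity. In round $t$ the active users apply $Q_t$, restricted to their current bin. Define

$$H_t=\min\{N,s_t+1\}\ln(2eNk_t),\qquad H_t'=\ln(4k_t)\qquad(t<r),$$

and $H_r=N\ln L$, $H_r'=\ln L$.

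Round $t\ge2$ can occur in two ways. First, all users may lie in the bottom bin of $Q_{t-1}$. The bottom bins are nested, so this is the current bin. If its probability is $1-\theta$, the expected cost is

$$N(1-\theta)^NH(Q_t(X_1)\mid\text{bottom bin})\le(1-\theta)^{N-1}H_t.$$

Second, the current bin may lie in a fine bin of $Q_{t-1}$, in which case Lemma 3(c) counts the active users. That bin has at most $2L/N$ values, so for $t<r$ it meets at most $2k_t+2$ bins of $Q_t$. Each active user therefore pays at most $H'_t$. Altogether,

$$R\le H_1+\sum_{t=2}^r\left(e^{1-s_{t-1}}H_t+6H_t'/k_{t-1}\right).\tag{7}$$

Put $\ell_t=\operatorname{Log}^{(r-t)}(N\ln L)$, so that $\ell_1=m$. After discarding rounds that do not lower $m$, we have $\ell_2\le e^{\ell_1}$ and $\ell_{t+1}=e^{\ell_t}$ for $t\ge2$. In particular, $\sum_t1/\ell_t=O(1)$.

Take $s_t=3\ell_t$ and $k_t=e^{s_t}$. Then $H_t,H_t'=O(\ell_t^2\ln N)$ and $e^{-s_{t-1}}\le\ell_t^{-3}$. The sum in (7) is $O(\ln N)$, which proves the first claim.

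Now let $\ln\ln L=o(\ln N)$. For $r=2$, take $s_1=\ln(N\ln L)$ and $k_1=\ln L$. Then (7) is $H_1+O(1)=(1+o(1))\ln^2N$.

For $r\ge3$, keep the earlier schedule but set $s_1=m$ and $k_1=e^m$. The term $t=2$ becomes $O(\ell_2+\ln N)=O(\ln N)$. Also $H_1\le(m+O(1))\ln N$ and $m=\operatorname{Log}^{(r-1)}N+o(1)$. ∎

### B. Staggered thresholds

In the two-round policy above, about $\ln N$ users report a high value, and each pays about $\ln N$. Spreading the thresholds over all scales halves the average payment.

**Proposition 2.** If $N\to\infty$ and $\ln\ln L=o(\ln N)$, some two-round scalar protocol has rate at most $(\frac12+o(1))\ln^2N$.

*Proof.* Take $Q=Q(\ln\ln L,\ln L)$. For large $N$, its bottom bin $B$ has at least $L/2$ values. Let $B_j$ consist of the top $\lceil|B|/j\rceil$ values of $B$. Then $\theta_j=|B_j|/|B|$ satisfies $1/j\le\theta_j\le1/j+2/N\le3/j$.

In round one, user $j$ sends $Q(X_j)$ and indicates whether $X_j\in B_j$. By Lemma 3(a), this costs at most

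$$o(\ln^2N)+\sum_{j=1}^N\Big(\frac1j+\frac2N\Big)\ln(ej)=\Big(\frac12+o(1)\Big)\ln^2N.$$

If a fine bin is occupied, the users in the highest one send their values when necessary. By Lemma 3(c), this has expected cost at most $6$.

Otherwise all users lie in $B$, which has probability at most $1/\ln L$. Condition on this event, and let $J$ be the largest $j$ with $X_j\in B_j$. It exists because $B_1=B$. In round two, each user sends its value if it lies in $B_J$ and a default symbol otherwise. This reveals the maximizers.

Given $J$, each user other than $J$ lies in $B_J$ with probability at most $\theta_J$. A message that differs from the default with probability $q$ has entropy at most $q\ln(eL)$, since each possible value has probability at least $1/L$. Conditioning on the rest of the transcript cannot increase the average entropy. The cost given $J$ is therefore at most $(1+3N/J)\ln(eL)$.

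Finally, $P(J\le j)=\prod_{i>j}(1-\theta_i)\le j/N$, so $E[1/J]\le(1+\ln N)/N$. The unconditional cost of round two is $O(\ln N)$. ∎

### C. Quantiles of the competition

**Assumption 1.** The number of users is fixed, and $X_i=\lceil LU_i\rceil$ for independent $U_i$ with fixed, continuous, positive densities $f_i$ on $[0,1]$. Moreover $r\ge2$ and $M:=\operatorname{Log}^{(r-1)}L\to\infty$, where $r$ may vary with $L$.

Under this assumption, implied constants may depend on $N$ and the densities. With $F_l$ the distribution functions, $\max_{i\ne j}U_i$ has density $g_j=\sum_{i\ne j}f_i\prod_{l\ne i,j}F_l$. In particular, $g_j(u)=\Theta(u^{N-2})$.

**Proposition 3.** Under Assumption 1, some $r$-round scalar protocol has rate at most $N\ln M+N-\sum_jD(f_j\|g_j)+o(1)$. If the $f_i$ coincide, it can be taken homogeneous.

*Proof.* In round one, user $j$ uses $\lceil M\rceil$ intervals of equal $g_j$-measure, with endpoints rounded to multiples of $1/L$. Since $M\le\ln L$, each bin has $g_j$-measure $(1+o(1))/M$, and rounding changes the entropy by $o(1)$. Before rounding, the entropy is $\ln\lceil M\rceil$ minus the divergence between the quantized $f_j$ and $g_j$. The bin widths tend to zero, so round one costs

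$$N\ln M-\sum_jD(f_j\|g_j)+o(1).$$

Let $I_j$ be the bin reported by user $j$, and let $\alpha$ be the largest lower endpoint of these bins. Call user $i$ *contested* if $U_i>\alpha$ and $U_i\in I_j$ for some $j\ne i$.

We claim that the expected number of contested users is at most $(N+o(1))/M$. Those with $U_i=\max_{l\ne j}U_l$ contribute at most

$$\sum_jP\big(\max_{l\ne j}U_l\in I_j\big)=(N+o(1))/M.$$

In the remaining case a third user $l$ has $U_l>U_i>\alpha$, so $U_i\in I_l$ as well. Let $\omega(u)$ be the largest width of any user's bin containing $u$. Given $U_i=u$, this case requires two users within $\omega$ of $u$ and all others below $u+\omega$. It has probability $O(\omega^2(u+\omega)^{N-3})$. The lower bound on $g_j$ gives $\omega(u+\omega)^{N-2}=O(1/M)$. By dominated convergence, the contribution is

$$O(1/M)\int_0^1\frac{\omega(u)}{u+\omega(u)}\,du=o(1/M),$$

which proves the claim.

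For the later rounds put $\ell_t=\operatorname{Log}^{(r-t+1)}L$. Let grid $t$ divide the alphabet into $n_t$ nearly equal intervals, where $n_r=L$ and $n_t=\lceil\ell_te^{\ell_t}\rceil$ for $2\le t<r$.

If the $I_j$ are disjoint, the protocol stops. Otherwise, an event of probability $o(1)$, their endpoints cut $(0,1]$ into at most $2N+1$ pieces. In round two every user names its piece, and contested users also name their cells in grid 2. Since $\ln n_2=(1+o(1))M$, this round costs at most $N+o(1)$.

Users sharing the highest occupied piece are all contested. The answer is thus known unless two users share a cell of grid 2. In each round $t\ge3$, if the answer is still unknown, the users name their cells in grid $t$. This occurs with probability $O(1/n_{t-1})$, so its expected cost is $O(\ln n_t/n_{t-1})=O(1/\ell_{t-1})$. These costs sum to $O(1/M)$.

If the densities coincide, so do the first quantizers. Silencing the users outside the highest occupied bin then gives a homogeneous policy of no greater rate. ∎

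## V. Analysis of Arbitrary Protocols

### A. The cost of near ties

We follow a protocol on an input with a tie at the top. Each tied user's information can grow quickly only after the other's is already large, unless the protocol pays for that growth on ordinary inputs.

In this subsection the PMFs are arbitrary. For $i\ne j$ put

$$\beta_{ij}(x)=\prod_{l\ne i,j}P(X_l\le x),\qquad w_{ij}(x)=\min\{p_i(x),p_j(x),1/L\}.$$

When $w_{ij}(x)\beta_{ij}(x)>0$, let $T_{ijx}$ denote probability and expectation given that $X_i=X_j=x$ and all other values are at most $x$. Write $a_t=\ln\Lambda_i^t(x)$ and $b_t=\ln\Lambda_j^t(x)$. These are finite under $T_{ijx}$, and $a_0=b_0=0$.

Let $\Psi\ge0$ depend only on $\Pi^{t-1}$ and on the message of user $i$ in round $t$. Conditioning on $X_j=x$ multiplies the joint law of these variables and $(X_l)_{l\ne j}$ by $\Lambda_j^{t-1}(x)$. Hence

$$\beta_{ij}(x)\,T_{ijx}[\Psi e^{-b_{t-1}}]=E\big[\Psi\,\mathbf 1\{\Lambda_j^{t-1}(x)>0,\ X_l\le x\ \forall l\ne i,j\}\ \big|\ X_i=x\big].\tag{8}$$

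**Lemma 4.** Consider a protocol with $r\ge1$ rounds and rate $R$. For $K\ge1$ and $i\ne j$, there are events $\mathcal B_{ijx}$ with

$$\sum_xw_{ij}(x)\beta_{ij}(x)T_{ijx}(\mathcal B_{ijx})\le(R+4)/K,\tag{9}$$

outside which $a_1,b_1\le K+1$ and, for $1\le t\le r$,

$$\min\{a_t,b_t\}^++\max\{a_{t-1},b_{t-1}\}^+\ge\operatorname{Log}^{(r-t+1)}L-2\ln(6K).\tag{10}$$

Consequently, for an absolute constant $C$,

$$\sum_xw_{ij}(x)\beta_{ij}(x)\le C(R+1)/\operatorname{Log}^{(r)}L.\tag{11}$$

*Proof.* Fix a possible prefix $\Pi^{r-1}$, with posterior supports $S_l$. Fix a last message of user $i$, with posterior support $S_i'$. At most two points $x\in S_i'\cap S_j$ satisfy $x\ge\min S_l$ for all $l\ne i,j$.

To see this, suppose that $x_1<x_2<x_3$ all do. Set $X_j=x_2$ and $X_l=\min S_l$ for $l\ne i,j$, and fix compatible last messages for these users. The resulting transcript is possible both with $X_i=x_1$ and with $X_i=x_3$. These inputs have different unique maximizers, a contradiction.

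Apply (8) with $t=r$ and $\Psi=e^{-a_r}$. The factor $e^{-a_r}$ undoes the conditioning on $X_i=x$, so

$$\sum_x\beta_{ij}(x)T_{ijx}[e^{-a_r-b_{r-1}}]\le\sum_xP\big(x\in S_i'\cap S_j,\ X_l\le x\ \forall l\ne i,j\big)\le2.$$

By (5) and (8), we also have

$$\sum_xp_i(x)\beta_{ij}(x)T_{ijx}\big[e^{-b_{t-1}}(a_t-a_{t-1}-1)^+\big]\le R_i^t.$$

Let $\mathcal B_{ijx}$ be the event that one of the inequalities

$$a_t\le a_{t-1}+1+Ke^{b_{t-1}}\quad(1\le t\le r),\qquad a_r+b_{r-1}\ge\ln(L/K),$$

or one of their versions with $a$ and $b$ exchanged, fails. Markov's inequality gives (9).

Outside this event, put $y_t=\min\{a_t,b_t\}^+$ and $z_t=\max\{a_t,b_t\}^+$. Then

$$z_t\le2Ke^{z_{t-1}},\qquad y_t\le z_{t-1}+1+Ke^{y_{t-1}}.$$

For the second bound, use the inequality for $b_t$ when $a_{t-1}\le b_{t-1}$, and the one for $a_t$ otherwise. Thus $u_t=y_t+z_{t-1}$ satisfies, for $t\ge2$,

$$u_t\le4Ke^{z_{t-2}}+2Ke^{y_{t-1}}\le6Ke^{u_{t-1}}.$$

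Also $u_r\ge\ln(L/K)$, so $u_r+2\ln(6K)\ge\operatorname{Log}L$. Lemma 2 gives (10).

For (11), take $K=\frac12\operatorname{Log}^{(r)}L$. When $K\ge15$, (10) at $t=1$ contradicts $a_1\le K+1$. Every $\mathcal B_{ijx}$ then has probability one, and (9) gives (11). When $K<15$, it suffices that the left side of (11) is at most one. ∎

Lemma 4 shows that a tied user must almost always send about $\operatorname{Log}^{(r-1)}L$ nats in round two. We now weigh this against the cost of round one.

**Proposition 4.** Fix $c>0$, and suppose $c/L\le p_i(x)\le1/(cL)$ for all $i,x$. Let $r\ge2$, $M=\operatorname{Log}^{(r-1)}L$ and $N\le M^{1/40}$. Put $\rho_j(x)=\sum_{i\ne j}p_i(x)\beta_{ij}(x)/p_j(x)$. Then, uniformly as $M\to\infty$, every $r$-round protocol satisfies

$$R\ge\sum_j\ \sum_{x:\,\rho_j(x)\ge M^{-1/4}}p_j(x)\big(1+\ln(M\rho_j(x))\big)-o(1).\tag{12}$$

*Proof.* The right side is $O(N\ln M)$, so we may assume $R\le M^{1/30}$. Set $K=\sqrt M$, $M'=M-3\sqrt M$ and $\kappa=M^{-2/3}$. Let $\mathcal E_{ix}=\{\Delta_i^2(x)-1\ge M'\}$. For large $M$, (10) at $t=2$ and the bounds $a_1,b_1\le K+1$ show that $\mathcal E_{ix}$ holds outside $\mathcal B_{ijx}$.

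We must avoid charging the same message of user $i$ to several rivals $j$. For fixed $x$, define $\xi_j=\min\{1,\kappa\Lambda_j^1(x)\}$. The $\xi_j$ with $j\ne i$ are independent of each other and of $X_i$. Their means are

$$q_j(x)=E\big[\min\{e^{-b_1},\kappa\}\mid X_j=x\big]\le\kappa.$$

Numbers $v_j\in[0,1]$ satisfy the Bonferroni inequality $\sum_jv_j\le1+\sum_{j<l}v_jv_l$. Apply it to $v_j=\xi_j\mathbf 1\{X_l\le x\ \forall l\ne i,j\}$, multiply by $\mathbf 1_{\mathcal E_{ix}}$, and use (8) with $t=2$. This gives

$$\begin{aligned}P(\mathcal E_{ix}\mid X_i=x)+N^2\kappa^2&\ge\sum_{j\ne i}\beta_{ij}(x)T_{ijx}\big[\mathbf 1_{\mathcal E_{ix}}\min\{e^{-b_1},\kappa\}\big]\\&\ge\sum_{j\ne i}\beta_{ij}(x)\big(q_j(x)-\kappa T_{ijx}(\mathcal B_{ijx})\big).\end{aligned}$$

Multiply by $M'p_i(x)$ and sum. By (5), (9) and $p_i\le w_{ij}/c^2$, the rate of round two satisfies

$$\sum_iR_i^2\ge M'\sum_{j,x}p_j(x)\rho_j(x)q_j(x)-O\big(N^3M^{-1/3}+N^2(R+4)M^{-1/6}\big).$$

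The error is $o(1)$. Adding round one, we obtain

$$R\ge\sum_{j,x}p_j(x)\,E\big[b_1+M'\rho_j(x)\min\{e^{-b_1},\kappa\}\mid X_j=x\big]-o(1).\tag{13}$$

Every summand is nonnegative.

Suppose $\rho_j(x)\ge M^{-1/4}$, and put $\mu=M'\rho_j(x)\ge M^{3/4}/2$. For large $M$ and every real $b$,

$$b+e^{-b}/M+\mu\min\{e^{-b},\kappa\}\ge1+\ln\mu.$$

If $e^{-b}\le\kappa$, this follows from $b+\mu e^{-b}\ge1+\ln\mu$. Otherwise it follows from $b+e^{-b}/M\ge1-\ln M$ and $\mu\kappa\ge\ln(\mu M)$.

Since $E[e^{-b_1}\mid X_j=x]\le1$, the corresponding expectation in (13) is at least $1+\ln\mu-1/M$. Both $N/M$ and $N\ln(M/M')$ tend to zero, which proves (12). ∎

### B. The cost of finding a high value

For the rest of this section the utilities are uniform and $L\ge N$. Given an integer $1\le n\le L/2$, call the top $n$ values *high* and the others *low*.

**Lemma 5.** The probability that every user has positive posterior probability of being low after round $r-1$ is at most $RL/((N-1)n)$.

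*Proof.* Fix such a prefix. Suppose two users each have a last message that leaves both high and low values possible. Give them these messages, and give every other user a message compatible with a low value. This transcript has positive probability. Whichever user the CEO names may be low while another is high, a contradiction.

Hence at least $N-1$ users end up known to be high or known to be low. Each of their posteriors has divergence at least $\min\{\ln(L/n),-\ln(1-n/L)\}\ge n/L$ from the prior. The claim follows from (4). ∎

**Proposition 5.** As $N\to\infty$, every two-round protocol has $R\ge(\frac12-o(1))\ln^2N$. If all users apply the same deterministic map in round one, then $R\ge(1-o(1))\ln^2N$.

*Proof.* Assume $R\le\ln^2N$, and put $\theta_0=4\ln^2N/N$. Let $S_j$ be the posterior support of $X_j$ after round one, and put $V_j=(L+1-\min S_j)/L$. The $V_j$ are independent, and $\phi_j(\theta)=P(V_j\le\theta)\le\theta$. Since $|S_j|\le LV_j$,

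$$R_j^1\ge E\ln\frac1{V_j}=\int_0^1\phi_j(\theta)\frac{d\theta}\theta.$$

For $\theta_0\le\theta\le1/2$, Lemma 5 with $n=\lfloor\theta L\rfloor\ge\theta L/2$ gives

$$\prod_j(1-\phi_j(\theta))\le\theta_0/\theta.\tag{14}$$

Using $-\ln(1-\phi)\le\phi/(1-\theta)$ for $\phi\le\theta$, we conclude that

$$R\ge\int_{\theta_0}^{1/2}\frac{1-\theta}{\theta}\ln\frac\theta{\theta_0}\,d\theta=\tfrac12\ln^2N-O(\ln N\ln\ln N).$$

For a common deterministic map, let its largest cell have probability $1-q$. Each message has entropy at least $-\ln(1-q)\ge q$, so $q\le\ln^2N/N$. The largest cell therefore contains a low value for $\theta=1/2$. By (14), $(1-q)^N\le2\theta_0$, so $Nq\ge(1-o(1))\ln N$. Hence $R\ge Nq\ln(1/q)\ge(1-o(1))\ln^2N$. ∎

With more rounds, a randomized protocol can reveal a high value gradually. We therefore track strong evidence as well as certainty.

Fix $\varepsilon\in(0,1/4)$, and take

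$$n=\lceil LN^{\varepsilon-1}\rceil,\qquad\theta=n/L,\qquad A=N^{1-2\varepsilon}.$$

Then $N^\varepsilon\le N\theta\le2N^\varepsilon$ and $A\theta\le2N^{-\varepsilon}$. A high value $x$ is *flagged* for user $j$ at time $t$ if

$$L\,P(X_j=x\mid\Pi^t)>A\,P(X_j\text{ is low}\mid\Pi^t).$$

A user is *exposed* from the first time its actual value is flagged. Let $\mathcal G_t$ be the event that nobody is exposed by time $t$, and put $\gamma_t=P(\mathcal G_t)>0$. For large $N$ we have $\gamma_0=1$.

**Proposition 6.** Let $N$ exceed a constant depending on $\varepsilon$, and put $Z=(R+2)/((1-4\varepsilon)\ln N)$. For $1\le t\le r-1$ and an absolute constant $C$,

$$\operatorname{Log}^{(t-1)}\big(\ln(1/\gamma_t)\big)\le Z+2\ln(Z+2),\tag{15}$$

$$\gamma_{r-1}\le2RN^{-\varepsilon},\tag{16}$$

$$\gamma_t\le2e^{-N^\varepsilon}+CN^3(R+1)/\operatorname{Log}^{(r-t)}L.\tag{17}$$

*Proof.* We first bound the expected number $\nu$ of users who are ever exposed. Let $\mathcal F$ be the event that a given high value $x$ is ever flagged for user $j$. Splitting according to the first such time gives

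$$P(\mathcal F,\ X_j\text{ is low})\le(L/A)P(\mathcal F,\ X_j=x)\le1/A.$$

Thus $P(\mathcal F)\le\theta+1/A\le2/A$. The variational inequality $D(P'\|P)\ge E_{P'}\psi-\ln E_Pe^\psi$, with $\psi=\lambda\mathbf 1_{\mathcal F}$, gives

$$D(P_{\Pi|X_j=x}\|P_\Pi)\ge\lambda P(\mathcal F\mid X_j=x)-2e^\lambda/A.$$

Take $\lambda=\ln(A/(N\theta))\ge(1-3\varepsilon)\ln N-\ln2$. Summing over users and high values in (4) yields $R\ge\lambda\nu-2$. For large $N$, therefore, $\nu\le(1-A\theta)Z$.

Given $\Pi^t$, the event $\mathcal G_t$ restricts each user separately and excludes no low value. Conditional on both, the users remain independent, and each high value has probability at most $A/L$.

Exposure of user $j$ in the next round depends only on $\Pi^t$, its value and its next message. These events are conditionally independent, with probabilities $\phi_j\le A\theta$. Jensen's inequality gives, for $t\ge0$,

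$$\frac{\gamma_{t+1}}{\gamma_t}=E\Big[\prod_j(1-\phi_j)\ \Big|\ \mathcal G_t\Big]\ge\exp\Big(-\frac{E[\sum_j\phi_j\mid\mathcal G_t]}{1-A\theta}\Big)\ge e^{-Z/\gamma_t}.$$

So $v_t=\ln(1/\gamma_t)$ satisfies $v_1\le Z$ and $v_{t+1}\le v_t+Ze^{v_t}\le(Z+2)e^{v_t}$. Lemma 2 gives (15).

A user whose posterior excludes all low values is almost surely exposed. Lemma 5 therefore gives (16).

For (17), condition again on $\Pi^t$ and $\mathcal G_t$, and mark conditional quantities with primes. The remaining $r-t$ rounds form a zero-error protocol for the independent PMFs $p_i'$. Its rate $R'$ satisfies

$$E[R'\mathbf 1_{\mathcal G_t}]\le I(X_1,\dots,X_N;\Pi\mid\Pi^t,\mathbf 1_{\mathcal G_t})\le R,$$

because $\mathcal G_t$ is determined by the values and $\Pi^t$.

The conditional probability that some user is high is at most

$$\sum_{x\text{ high}}\ \sum_ip_i'(x)\prod_{l\ne i}P'(X_l\le x).$$

For each $x$, choose $j$ maximizing $p_j'(x)$. The terms with $i=j$ sum to at most $A\theta\le1/2$. Every other term is at most $Aw'_{ij}(x)\beta'_{ij}(x)$. By (11), these other terms sum to at most $CAN^2(R'+1)/\operatorname{Log}^{(r-t)}L$.

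All users are low with probability at most $e^{-N\theta}$. Averaging gives

$$\gamma_t-e^{-N\theta}\le\gamma_t/2+CN^3(R+1)/\operatorname{Log}^{(r-t)}L,$$

which proves (17). ∎

## VI. Results

### A. The rate at every deadline

**Theorem 1.** For uniform utilities, $L\ge N\ge2$ and $r\ge2$, equation (1) holds with absolute constants. Homogeneous policies attain this order.

*Proof.* Proposition 1 gives the upper bound. For the lower bound put $m_N=\operatorname{Log}^{(r-1)}N$ and $m_L=\operatorname{Log}^{(r)}L$. By (6), $m\le m_N+m_L$.

A given user is a maximizer with probability at most $\min\{3/4,2/N\}$. The final posterior is supported on such an event, so $R=\Omega(\ln N)$. We may therefore assume that $m$ exceeds a large absolute constant.

*Case 1: $m_L\ge40\ln N$.* Here $m+\ln N=O(m_L)$, and Proposition 4 applies with $M=e^{m_L}$. We have $\rho_j(x)=(N-1)(x/L)^{N-2}\ge M^{-1/4}$ whenever $x/L\ge e^{-m_L/(4N)}$. Hence

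$$R\ge\tfrac34Nm_L\big(1-e^{-m_L/(4N)}\big)-o(1)=\Omega(m_L\min\{N,m_L\}),$$

as required.

*Case 2: $m_L<40\ln N$.* Now $m=O(\ln N)$, so $N$ is large, and we must show $R=\Omega(m\ln N)$. Assume $R\le\ln^3N$, and apply Proposition 6 with $\varepsilon=1/5$. It suffices to show $m_N+m_L=O(Z+1)$. Write $v_t=\ln(1/\gamma_t)$.

By (16), $v_{r-1}\ge\frac1{10}\ln N$. Then (6) and (15) give $m_N=O(Z+1)$. If $\ln L<N^8$, then $m_L\le8m_N$ and we are done.

Otherwise let $t\ge1$ be least such that $\ell=\operatorname{Log}^{(r-t)}L\ge N^8$. Then $t\le r-1$, and (17) gives $\gamma_t\le2e^{-N^{1/5}}+\ell^{-1/2}$. Thus

$$3v_t\ge\min\{N^{1/5},\ln\ell\}.$$

If $t=1$, then $\ln\ell=m_L<N^{1/5}$, so $m_L\le3v_1=O(Z+1)$. If $t\ge2$, minimality gives $\ln\ell<N^8$, so $\ln\ell\le(3v_t)^{40}$. By (6) and (15),

$$m_L=\operatorname{Log}^{(t-1)}(\ln\ell)\le120\operatorname{Log}^{(t-1)}v_t=O(Z+1).\qquad∎$$

Without a deadline, Theorem 1 gives rate $\Theta(\ln N)$. A deadline costs only a constant factor exactly when $r\ge\log^*(N\ln L)-O(1)$, where $\log^*$ counts the logarithms needed to reach one.

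The theorem extends to the other two functions considered in [1].

**Corollary 1.** Under the hypotheses of Theorem 1, the minimum $r$-round rate for the max, or for the pair (arg max, max), is $\Theta(\ln L+\min\{N,m\}(m+\ln N))$.

*Proof.* Suppose a transcript determines the max. Setting every user to the bottom of its posterior support shows that some user's value is known to equal the max. The protocol thus identifies a maximizer, and by (4) its rate is also at least $\ln L$.

Conversely, run the policy of Proposition 1. If it stops before round $r$ with one user left, that user sends its value, at cost at most $\ln L$. In every other case the max is already known. ∎

### B. Fixed number of users

**Theorem 2.** Under Assumption 1, equation (2) holds, and scalar protocols attain it. If the densities coincide, then

$$R_r=N\big(\operatorname{Log}^{(r)}L+\ln(N-1)-N+3\big)+o(1),$$

and homogeneous policies attain it.

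*Proof.* Proposition 3 gives the upper bound. In Proposition 4, $\rho_j(\lceil Lu\rceil)$ converges to $g_j(u)/f_j(u)$ for each $u\in(0,1]$. It is bounded above by a constant and below by a constant times $u^{N-2}$.

The values omitted from (12) therefore have probability $O(M^{-1/(4(N-2))})=o(1/\ln M)$ when $N\ge3$. When $N=2$, none are omitted for large $M$. Dominated convergence gives

$$R_r\ge N(1+\ln M)+\sum_j\int_0^1f_j\ln\frac{g_j}{f_j}\,du-o(1),$$

which matches (2). For equal densities, $g_j/f_j=(N-1)F_j^{N-2}$, so $D(f_j\|g_j)=N-2-\ln(N-1)$. ∎

For example, comparing two uniform utilities in two rounds costs $2\ln\ln L+2+o(1)$ nats. By Lemma 1, no block code does better.

### C. Many users

**Theorem 3.** Let the utilities be uniform, with $N\to\infty$, $L\ge N$ and $\ln\ln L=o(\ln N)$.

(a) $R_2\sim\frac12\ln^2N$, and scalar protocols attain this. The best two-round homogeneous policy has rate $\sim\ln^2N$.

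(b) If $r\ge3$ and $\operatorname{Log}^{(r-1)}N\to\infty$, then $R_r\sim\ln N\cdot\operatorname{Log}^{(r-1)}N$, and homogeneous policies attain this.

*Proof.* Part (a) combines Propositions 1, 2 and 5. Proposition 1 gives the upper bound in (b).

For the lower bound, assume $R\le\ln^3N$ and fix $\varepsilon\in(0,1/4)$. By (16), $\ln(1/\gamma_{r-1})\ge(\varepsilon/2)\ln N$ for large $N$. Since $r\ge3$ and $\operatorname{Log}$ is 1-Lipschitz, (15) gives

$$Z+2\ln(Z+2)\ge\operatorname{Log}^{(r-1)}N-\ln(2/\varepsilon).$$

Hence $R\ge(1-4\varepsilon-o(1))\ln N\cdot\operatorname{Log}^{(r-1)}N$. Letting $\varepsilon\to0$ completes the proof. ∎

## VII. Conclusion

For uniform utilities with at least as many levels as users, the policies introduced in [1] can be tuned to within a constant factor of the best protocol at every deadline of two or more rounds. For a fixed number of users with continuous positive densities, the loss of scalar quantization vanishes additively as the alphabet grows. In the many-user regime of Theorem 3, sharing a quantizer costs a factor of two with two rounds and nothing to first order with any larger fixed number.

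The sharp formulas are asymptotic, and iterated logarithms grow slowly, so they say most about short deadlines. We have not determined the exact constants between the two regimes, the additive constant for the max, or the rate when $L<N$. Charging for the CEO's feedback would also change the problem, since all our schemes treat the downlink as free.
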